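# The Latent Coordinates Decide What Online Variational Sequential Monte Carlo Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online variational sequential Monte Carlo (OVSMC) learns the parameter of a state-space model by differentiating one step of a particle filter at a time. We ask how the outcome depends on the coordinates in which the latent state is stored. A parameter-dependent change of these coordinates preserves the likelihood, the particle weights and the ELBO. We show that it can nevertheless turn the mean field of OVSMC into any prescribed smooth vector field, exactly, under a necessary and sufficient condition. For every smooth, strongly mixing model on a torus and a generic proposal, this condition holds, and OVSMC can even be made to follow any estimating function, uniformly over data sequences. If the model is regular and identifiable, then for any fixed number of particles there are coordinates, independent of the true parameter, in which OVSMC is strongly consistent with mean squared error $O(1/t)$. In other coordinates it converges to the image of the true parameter under any given diffeomorphism.

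## 1. Introduction

*State-space models* (SSM) explain a time series through a hidden Markov chain. *Variational sequential Monte Carlo* (VSMC; Le et al., 2018; Maddison et al., 2017; Naesseth et al., 2018) fits such a model by ascending the expected logarithm of a particle likelihood estimate, which is an *evidence lower bound* (ELBO). Mastrototaro and Olsson (2024) introduced an online version, OVSMC, which updates the parameter after each observation using the gradient of the current log-weight sum. They prove that its *mean field* becomes small along the iterates, assuming that this field is a gradient. They leave open whether the true parameter is learned.

The hidden chain is never observed, so its coordinates are the user's choice. One may store a log-volatility, for example, or its deviation from an unknown mean. For Gibbs sampling and EM, such choices affect the speed of convergence but not the posterior or the likelihood being explored (Meng and van Dyk, 1997; Papaspiliopoulos et al., 2007). OVSMC holds the previous particles fixed when it differentiates, and what "fixed" means depends on the coordinates. We therefore ask: *for a given model, proposal and number of particles, what can OVSMC be made to learn just by relabelling the hidden states?*

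The answer is essentially anything. We identify a vector field $\Gamma_\theta$ on the state space through which every relabelling acts. Every smooth vector field is the mean field of some relabelling if and only if $\Gamma_\theta\not\equiv0$ for all $\theta$ (Theorem 4.1). For generic proposals, a relabelling chosen without knowledge of the data makes OVSMC follow any given estimating function (Theorem 4.3). The same model is then learned consistently in one coordinate system and inconsistently in another (Theorem 4.5). So the gradient assumption and consistency are not properties of the statistical model, the particle filter or the ELBO.

Earlier work treats bias in fixed coordinates. Corenflos et al. (2021, Proposition 4.1) show that the VSMC gradient remains biased as the particle number grows, and Ścibior and Wood (2021) and Tan et al. (2024) restore the missing terms. Mastrototaro et al. (2024) and Chagneux et al. (2026) replace OVSMC by recursions for other variational objectives. That omitted filter derivatives can cause divergence goes back at least to Ljung (1979). For particle recursive maximum likelihood, Tadić and Doucet (2018) bound the limiting error by a quantity that vanishes as the particle number tends to infinity. In Theorem 4.5 the limiting error is zero for a fixed particle number, although no efficiency is claimed. We are not aware of an earlier description of how OVSMC depends on the latent coordinates.

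Section 2 recalls the algorithm and Section 3 defines relabellings. Section 4 states the results and Section 5 gives two elementary examples. The proofs are in Appendix A.

## 2. Background

The state space is the torus $\mathsf X=(\mathbb R/2\pi\mathbb Z)^n$ with Lebesgue measure. The observation space $\mathsf Y$ is a compact metric space with a finite reference measure, and $\Theta\subset\mathbb R^d$ is a closed ball. A function is *smooth* if all its partial derivatives in the parameter and state variables exist and are jointly continuous in all variables.

The model has transition density $m_\theta(x,z)$ and emission density $g_\theta(z,y)$. The proposal has density $r_\theta(x,z,y)$ in $z$. It is *reparameterized* as $z=f_\theta(x,y,\varepsilon)$, where $\varepsilon$ has a fixed law $\nu$ on a compact metric space.

**Assumption 2.1.** The densities $m,g,r$ are smooth and positive, and $f$ is smooth.

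A smooth $f$ always exists: invert the successive conditional distribution functions of $r$.

**Assumption 2.2.** The data $(Y_t)$ come from an SSM $(X_t,Y_t)$ on $\mathsf X\times\mathsf Y$ whose state transition density is bounded away from zero. This SSM need not belong to the parametric family.

### 2.1. Sequential Monte Carlo

Put $q_\theta(x,z,y)=m_\theta(x,z)g_\theta(z,y)$ and $w_\theta=q_\theta/r_\theta$, and fix $N\ge1$. Given a cloud $\mathbf x=(x^1,\dots,x^N)$ and an observation $y$, the filter draws $z^i\sim r_\theta(x^i,\cdot,y)$ independently. It then resamples $N$ times with probabilities proportional to $w^i=w_\theta(x^i,z^i,y)$. Let $P_{\theta,y}$ be the resulting Markov kernel on $\mathsf X^N$. Define

$$
W_\theta(x,y,v)=w_\theta(x,f_\theta(x,y,v),y),\qquad \Omega_\theta(\mathbf x,y,\mathbf v)=\sum_{i=1}^N W_\theta(x^i,y,v^i),
$$

$$
\Lambda_\theta(\mathbf x,y)=\int\log\Omega_\theta\,d\nu^{\otimes N}=\int\log\Big(\sum_i w^i\Big)\prod_i r_\theta(x^i,z^i,y)\,dz^i .
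$$

### 2.2. Online VSMC

Let $H_\theta=\nabla_\theta\log\Omega_\theta$. We study the version of OVSMC analysed by Mastrototaro and Olsson (2024, Algorithm 3), adding the projection $\Pi$ onto $\Theta$:

$$
\boldsymbol\xi_t\sim P_{\theta_t,Y_t}(\boldsymbol\xi_{t-1},\cdot),\qquad \boldsymbol\varepsilon_{t+1}\sim\nu^{\otimes N},\qquad
\theta_{t+1}=\Pi\big(\theta_t+\gamma_{t+1}H_{\theta_t}(\boldsymbol\xi_t,Y_{t+1},\boldsymbol\varepsilon_{t+1})\big).
$$

When $\theta$ is frozen, $Z_t=(X_t,Y_t,\boldsymbol\xi_{t-1},\boldsymbol\varepsilon_t)$ is a uniformly ergodic Markov chain with kernel $T_\theta$. Write $\bar{\mathbb E}_\theta$ for expectation under its stationary version. The mean field and the ELBO per observation are

$$
h(\theta)=\bar{\mathbb E}_\theta[\nabla_\theta\Lambda_\theta(\boldsymbol\xi_0,Y_1)],\qquad \mathcal L(\theta)=\bar{\mathbb E}_\theta[\Lambda_\theta(\boldsymbol\xi_0,Y_1)]-\log N .
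$$

## 3. Relabelling the Latent State

A *relabelling* is a smooth family $(\psi_\theta)_{\theta\in\Theta}$ of diffeomorphisms of $\mathsf X$. Storing $u$ in place of $x=\psi_\theta(u)$ gives the system

$$
\begin{aligned}
m^\psi_\theta(u,u')&=m_\theta(\psi_\theta u,\psi_\theta u')\,|\det D\psi_\theta(u')|, & g^\psi_\theta(u,y)&=g_\theta(\psi_\theta u,y),\\
r^\psi_\theta(u,u',y)&=r_\theta(\psi_\theta u,\psi_\theta u',y)\,|\det D\psi_\theta(u')|, & f^\psi_\theta(u,y,v)&=\psi_\theta^{-1}f_\theta(\psi_\theta u,y,v),
\end{aligned}
$$

with the initial law and initial proposal transformed in the same way. This system again satisfies Assumption 2.1. A bootstrap proposal remains a bootstrap proposal, and a locally optimal one remains locally optimal. We mark the objects of the new system by a superscript $\psi$. The Jacobians cancel in the weights, so

$$
W^\psi_\theta(u,y,v)=W_\theta(\psi_\theta u,y,v). \tag{1}
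$$

The *velocities* of $\psi$ are the vector fields $b^\psi_{\theta,j}=(\partial_{\theta_j}\psi_\theta)\circ\psi_\theta^{-1}$, $1\le j\le d$. For a vector field $b$ on $\mathsf X$, put $D_b=\sum_i b(x^i)\cdot\nabla_{x^i}$. We show in Section A.1 that there is a field $\Gamma_\theta(x)$, smooth in $(\theta,x)$, such that

$$
\bar{\mathbb E}_\theta[D_b\Lambda_\theta(\boldsymbol\xi_0,Y_1)]=\int b(x)\cdot\Gamma_\theta(x)\,dx\qquad\text{for all }b .
$$

Thus $\Gamma_\theta(x)$ is the average gain from displacing the particles found at $x$.

**Proposition 3.1.** *Let Assumptions 2.1 and 2.2 hold. Relabelling does not change the likelihood or the ELBO. Nor does it change the batch VSMC gradient obtained by differentiating through the particle positions with the resampling indices fixed. The OVSMC mean field becomes*

$$
h^\psi_j(\theta)=h_j(\theta)+\int b^\psi_{\theta,j}\cdot\Gamma_\theta\,dx . \tag{2}
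$$

For $d\ge2$ the velocities cannot be chosen freely, since they must all be derivatives of one family of diffeomorphisms. We shall see that this places no restriction on (2).

## 4. Theoretical Results

Our first result concerns a given model, proposal, particle number and data law.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, the following are equivalent.*

1. *$\Gamma_\theta\not\equiv0$ for every $\theta\in\Theta$.*
2. *For every smooth $F:\Theta\to\mathbb R^d$ there is a relabelling with $h^\psi=F$ on $\Theta$.*

*The relabelling can be chosen to move no point of $\mathsf X$ by more than a prescribed $\eta>0$.*

In particular, there are coordinates in which $h^\psi=\nabla\mathcal L$ and others in which $h^\psi=-\nabla\mathcal L$. For $d\ge2$ there are coordinates in which the mean field has an attracting limit cycle. The Lyapunov assumption of Mastrototaro and Olsson (2024, Assumption 4.5) then fails.

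**Corollary 4.2.** *Suppose that the conditions of Theorem 4.1 hold and that $\gamma_t=2/t$. For every $\theta^\circ\in\Theta$ there is a relabelling for which $\theta_t\to\theta^\circ$ almost surely, from any initialization.*

These relabellings depend on the law of the data. The next two results remove this dependence. Let $\mathcal R$ be the set of smooth positive proposal densities, with the topology of uniform convergence of all derivatives. It is a Baire space.

**Theorem 4.3.** *For every smooth positive model $(m,g)$ there is a dense $G_\delta$ set $\mathcal R^\star\subset\mathcal R$ such that the following holds for all $r\in\mathcal R^\star$ and all $N\ge1$.*

1. *The conditions of Theorem 4.1 hold for every data law satisfying Assumption 2.2.*
2. *For every $\ell\ge1$, continuous $\Phi:\Theta\times\mathsf Y^\ell\to\mathbb R^d$ and $\eta>0$, there are a relabelling $\psi$ and an integer $t_0$ with the following property. If the relabelled filter is run with any frozen $\theta$, on any deterministic sequence $(y_t)$ and from any initial cloud, then*

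$$
\big|\mathbb E\,H^\psi_\theta(\boldsymbol\xi_{t-1},y_t,\boldsymbol\varepsilon_t)-\Phi(\theta,y_{t-\ell+1:t})\big|\le\eta\qquad\text{for all }t\ge t_0 .
$$

Now let $p_\theta(y_{1:\ell})$ denote the density of $\ell$ consecutive observations under the stationary model.

**Assumption 4.4.** Distinct parameters give distinct stationary laws of $(Y_t)$. For every $\theta$ and every nonzero $e\in\mathbb R^d$, there is an $\ell$ such that $e\cdot\nabla_\theta p_\theta(y_{1:\ell})$ is not almost everywhere zero.

**Theorem 4.5.** *Let the smooth positive model satisfy Assumption 4.4. Let $r\in\mathcal R^\star$, $N\ge1$ and $\gamma_t=2/t$, and let $S$ be a diffeomorphism of $\Theta$. There are a relabelling and a constant $C$ with the following property. For every $\theta^*\in\Theta$, if the data follow the model with parameter $\theta^*$, then the relabelled OVSMC satisfies, from any initialization,*

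$$
\theta_t\to S(\theta^*)\ \text{ almost surely},\qquad \mathbb E|\theta_t-S(\theta^*)|^2\le C/t\quad(t\geq1).
$$

Taking $S$ to be the identity gives strong consistency for any fixed $N$, even $N=1$. Taking $S$ to be the reflection in the centre of $\Theta$ gives an algorithm that is inconsistent at every parameter but one. The two algorithms have the same likelihood and the same ELBO.

## 5. Examples

Ordinary changes of coordinates already show the effect. The following models have Euclidean state spaces, but we use only the algebraic identity (1).

### 5.1. Linear state dynamics

Let $\mathbf 1=(1,1)^\top$ and consider the stable autoregression

$$
X_{t+1}=\theta\mathbf 1+A(X_t-\theta\mathbf 1)+\varepsilon_{t+1},\qquad A=\begin{pmatrix}1/2&3/2\\0&1/2\end{pmatrix},
$$

with standard Gaussian noise. Let the observation have any smooth positive density $g(x_1,\cdot)$ depending on the first coordinate, and use the bootstrap proposal. The centred coordinates $x$ and the non-centred coordinates $u=x-\theta\mathbf 1$ give

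$$
W_\theta(x,y,v)=g\big(-\theta+(Ax+v)_1,\,y\big),\qquad W^\psi_\theta(u,y,v)=g\big(\theta+(Au+v)_1,\,y\big).
$$

At corresponding particle positions, therefore, $H^\psi_\theta=-H_\theta$. The two standard parameterizations take opposite gradient steps, for every $N$, every observation and every value of the noise. If $N=1$ and $g(x_1,\cdot)$ is the $N(x_1,1)$ density, the mean fields are $\theta-\theta^*$ (centred) and $\theta^*-\theta$ (non-centred).

### 5.2. Stochastic volatility

Mastrototaro and Olsson (2024, Section 5.2) take $X_{t+1}=\alpha X_t+\sigma\varepsilon_{t+1}$ and $Y_t\sim N(0,e^{\mu+X_t})$, where $\mu=\log\beta^2$ and $\alpha=0.975$. Use the bootstrap proposal and store $u=x+\lambda\mu$ for a constant $\lambda$. The weight then depends on $\mu$ through $(1-\alpha\lambda)\mu+\alpha u+\sigma v$. Hence the $\mu$-component of the gradient is multiplied by $1-\alpha\lambda$. Centring ($\lambda=1$) divides it by 40, and any $\lambda>1/\alpha\approx1.026$ reverses its sign.

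## 6. Conclusions

The likelihood and the ELBO do not determine what OVSMC learns. A consistency theorem for this algorithm needs a hypothesis on how the latent states at different parameter values are identified with each other.

Theorems 4.3 and 4.5 are existence results. Their relabellings depend on $N$ and may have very large derivatives, and we do not control the constant $C$. The consistent algorithm in Theorem 4.5 imitates a recursive method of moments. We have not shown that the bootstrap or locally optimal proposal of a given model lies in $\mathcal R^\star$; for these proposals the criterion of Theorem 4.1 applies. It remains open whether coordinates can be chosen to give both consistency and near-optimal variance.

## Appendix A. Proofs

The appendix has four parts.

- **Preliminaries (A.1):** regularity of the frozen chain and a formula for one filter step.
- **Intermediate results (A.2):** four propositions used in the main proofs.
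- **Proof of the main results (A.3).**
- **Auxiliary results (A.4):** proofs of the four propositions.

### A.1. Preliminaries

The letter $C$ denotes finite constants. For a vector-valued measure $\mu$ on $\mathsf X$, let $\|\mu\|_*$ be the supremum of $|\int K\cdot d\mu|$ over 1-Lipschitz vector fields with $|K|\le1$. We identify a field $b$ with the measure $b(x)\,dx$.

The proposal and the weights are bounded above and below. Hence $P_{\theta,y}(\mathbf x,\cdot)$ dominates a fixed multiple of the law of $N$ uniform points resampled with equal probabilities. So $P_{\theta,y}$ and $T_\theta$ satisfy uniform Doeblin conditions, as in Mastrototaro and Olsson (2024, Proposition 4.3).

Written as an integral over the proposed points and a sum over the resampling indices, $T_\theta$ has a smooth integrand. It is therefore smooth in $\theta$, in the operator norm on bounded functions. When the data follow the model with parameter $\theta^*$, it is jointly smooth in $(\theta,\theta^*)$.

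**Lemma A.1.** *Let $T_a$ be Markov kernels, smooth in operator norm for $a$ in $\Theta$ or $\Theta^2$. Suppose that $T_a\ge(1-\varrho)\mu$ for a probability measure $\mu$ and some $\varrho\in(0,1)$. Then the stationary law $\tau_a$ is smooth in total variation, and for $k\ge1$,*

$$
\|T_a^k-\tau_a\|\le2\varrho^k,\qquad\|\partial_a(T_a^k-\tau_a)\|\le Ck\varrho^k .
$$

*The $a$-derivative of the stationary law of $k$ consecutive states has total variation at most $Ck$.*

*Proof.* The kernel $U_a=T_a-(1-\varrho)\mu$ has norm $\varrho$, and $\tau_a=(1-\varrho)\mu(I-U_a)^{-1}$. This gives smoothness. The first bound is Doeblin's. The other two follow by applying the product rule to $T_a^k-\tau_a=(T_a-\tau_a)^k$ and to $\tau_a\otimes T_a\otimes\dots\otimes T_a$. ∎

Let $\varphi=(\varphi^1,\dots,\varphi^N)$ be smooth functions of $(\theta,\mathbf z,y')$. For a smooth scalar function $b$ on $\mathsf X$, put

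$$
Q_\varphi[b](\theta,\mathbf x,y,y')=\int P_{\theta,y}(\mathbf x,d\mathbf z)\sum_i b(z^i)\varphi^i(\theta,\mathbf z,y').
$$

Sorting the resampled particles by their origin gives $Q_\varphi[b]=\sum_j\int b(z)J_j(z,1)\,dz$. Here, suppressing $\theta$ and setting $z^j=z$,

$$
J_j(z,s)=s\,r(x^j,z,y)\int\sum_{I\in\{1,\dots,N\}^N}\Big(\prod_i\pi_{I_i}(s)\Big)\sum_{i:\,I_i=j}\varphi^i(z^{I_1},\dots,z^{I_N},y')\prod_{l\ne j}r(x^l,z^l,y)\,dz^l, \tag{3}
$$

$$
\pi_j(s)=\frac{w^j}{w^j+s\Sigma},\qquad\pi_l(s)=\frac{s\,w^l}{w^j+s\Sigma}\quad(l\ne j),\qquad\Sigma=\sum_{l\ne j}w^l .
$$

The variable $s$ records the effect of multiplying the proposal density of particle $j$ at $z$ by $s$.

Apply this to each component of $\varphi^i=\nabla_{z^i}\Lambda_\theta$. We obtain a smooth vector-valued function $K$ such that, for every vector field $b$,

$$
P_{\theta,y}\big[D_b\Lambda_\theta(\cdot,y')\big](\mathbf x)=\int b(z)\cdot K_\theta(z;\mathbf x,y,y')\,dz. \tag{4}
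$$

Thus $\Gamma_\theta(z)=\bar{\mathbb E}_\theta K_\theta(z;\boldsymbol\xi_{-1},Y_0,Y_1)$. By Lemma A.1, $h$, $\mathcal L$ and $\Gamma$ are smooth, jointly with $\theta^*$ in the correctly specified case.

### A.2. Intermediate results

**Proposition A.2.** *Let $b_{\theta,1},\dots,b_{\theta,d}$ and $G_\theta$ be vector fields, smooth in $(\theta,x)$, with $G_\theta\not\equiv0$ for every $\theta$. For each $\eta>0$ there is a relabelling, moving no point by more than $\eta$, such that for all $\theta$ and $j$,*

$$
\|b^\psi_{\theta,j}-b_{\theta,j}\|_*\le\eta,\qquad\int(b^\psi_{\theta,j}-b_{\theta,j})\cdot G_\theta\,dx=0 .
$$

For $k\ge1$ and a smooth vector field $b$, define the following functions of $(\theta,\mathbf x,y_{1:k+1})$:

$$
A_k[b]=P_{\theta,y_1}\cdots P_{\theta,y_k}\big[D_b\Lambda_\theta(\cdot,y_{k+1})\big](\mathbf x),\qquad R_k=P_{\theta,y_1}\cdots P_{\theta,y_k}\big[\nabla_\theta\Lambda_\theta(\cdot,y_{k+1})\big](\mathbf x).
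$$

By (4), $|A_k[b]|\le C\|b\|_*$. By the Doeblin condition, the oscillation of $R_k$ in $\mathbf x$ is at most $C\varrho^k$.

**Proposition A.3.** *There is a dense $G_\delta$ set $\mathcal R^\star\subset\mathcal R$ such that, for all $r\in\mathcal R^\star$ and $N,k\ge1$, every continuous function of $(\theta,y_{1:k+1})$ is a uniform limit of functions $A_k[b]$.*

**Proposition A.4.** *Let $\mathbb E_{\theta^*}$ denote expectation under the stationary model. Under Assumption 4.4, every smooth function on $\Theta$ is a $C^1$ limit of functions $\theta^*\mapsto\mathbb E_{\theta^*}B(Y_{1:\ell})$, with $\ell\ge1$ and $B$ continuous.*

**Proposition A.5.** *Let Assumptions 2.1 and 2.2 hold and let $\gamma_t=2/t$. Suppose that $\theta^\circ\in\Theta$ and $h(\theta)\cdot(\theta-\theta^\circ)\le-\frac12|\theta-\theta^\circ|^2$ on $\Theta$. Then $\theta_t\to\theta^\circ$ almost surely and $\mathbb E|\theta_t-\theta^\circ|^2\le C/t$. For correctly specified data, $C$ does not depend on $\theta^*$ or $\theta^\circ$.*

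### A.3. Proof of the main results

*Proof of Proposition 3.1.* The likelihood is invariant by a change of variables. Fix the noise variables and the resampling indices. By induction on time, the new particles are the images of the old ones under $\psi_\theta^{-1}$. By (1), all weights are the same functions of $\theta$. Hence the resampling probabilities, the ELBO and the pathwise gradient agree.

Differentiating (1) at fixed $\mathbf u$, with $x^i=\psi_\theta(u^i)$, gives

$$
H^\psi_{\theta,j}(\mathbf u,y,\mathbf v)=H_{\theta,j}(\mathbf x,y,\mathbf v)+D_{b^\psi_{\theta,j}}\log\Omega_\theta(\mathbf x,y,\mathbf v). \tag{5}
$$

For frozen $\theta$, the map $\psi_\theta$ carries the new chain to the old one. Taking stationary expectations proves (2). ∎

*Proof of Theorem 4.1 and Corollary 4.2.* If $\Gamma_\theta\equiv0$ at some $\theta$, then (2) shows that $h^\psi(\theta)$ does not depend on $\psi$. Otherwise, apply Proposition A.2 with

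$$
G_\theta=\Gamma_\theta,\qquad b_{\theta,j}=\frac{F_j(\theta)-h_j(\theta)}{\int|\Gamma_\theta|^2dx}\,\Gamma_\theta .
$$

Then (2) gives $h^\psi=F$. For the corollary, take $F(\theta)=\theta^\circ-\theta$ and use Proposition A.5. ∎

*Proof of Theorem 4.3.* Proposition A.3 gives a field $b^\circ$ with $|A_1[b^\circ]-1|\le1/2$. Hence

$$
\int b^\circ\cdot\Gamma_\theta\,dx\ge\tfrac12 \tag{6}
$$

for every $\theta$ and every data law. This proves part 1.

For part 2, let $k\ge\ell$ and fix a cloud $\mathbf x^\circ$. Use Proposition A.3 to approximate each component of $\Phi-R_k|_{\mathbf x=\mathbf x^\circ}$ within $\varrho^k$. This gives fields $b_1,\dots,b_d$ such that

$$
\big|R_{k,j}+A_k[b_j]-\Phi_j(\theta,y_{k-\ell+2:k+1})\big|\le C\varrho^k, \tag{7}
$$

with $C$ independent of $k$ and $\Phi$.

By (5), the conditional mean of $H^\psi_{\theta,j}(\boldsymbol\xi_{t-1},y_t,\boldsymbol\varepsilon_t)$ given $\boldsymbol\xi_{t-k-1}$ is $R_{k,j}+A_k[b^\psi_{\theta,j}]$. Here the arguments are $\theta$, the image of $\boldsymbol\xi_{t-k-1}$ under $\psi_\theta$, and $y_{t-k:t}$. Choose $k$ large. Then make $\|b^\psi_{\theta,j}-b_j\|_*$ uniformly small by Proposition A.2, with any nonzero constant $G$. The claim follows. ∎

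*Proof of Theorem 4.5.* We display the dependence of $h$ and $\Gamma$ on $\theta^*$. For a function $e(\theta,\theta^*)$, put $\|e\|=\sup(|e|+|\partial_{\theta^*}e|)$. For fields $b=(b_{\theta,j})$, define

$$
e[b]_j(\theta,\theta^*)=h_j(\theta,\theta^*)+\int b_{\theta,j}\cdot\Gamma_{\theta,\theta^*}\,dx-\big(S_j(\theta^*)-\theta_j\big).
$$

Let $\eta>0$. By Proposition A.4, choose an $\mathbb R^d$-valued $B$ such that $\theta^*\mapsto\mathbb E_{\theta^*}B$ is within $\eta$ of $S$ in $C^1$. Take $\Phi=B-\theta$ and let $b$ satisfy (7).

Then $e[b]$ is the sum of $\mathbb E_{\theta^*}B-S(\theta^*)$ and the stationary mean of the difference in (7). That difference is a function of $Z_1,\dots,Z_{k+1}$ and does not involve $\theta^*$. Lemma A.1 therefore gives $\|e[b]\|\le\eta+Ck\varrho^k\le2\eta$ for large $k$.

Next we make the error vanish when $\theta=S(\theta^*)$. Put $G_\theta=\Gamma_{\theta,S^{-1}(\theta)}$, which is nonzero by (6), and

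$$
\tilde b_{\theta,j}=b_j-\frac{e[b]_j(\theta,S^{-1}(\theta))}{\int b^\circ\cdot G_\theta\,dx}\;b^\circ .
$$

These fields are smooth and satisfy $e[\tilde b](\theta,S^{-1}(\theta))=0$. Moreover $\|e[\tilde b]\|\le C\eta$, with $C$ independent of $\eta$.

Apply Proposition A.2 to $\tilde b$ and $G$. Both $\Gamma$ and $\partial_{\theta^*}\Gamma$ are uniformly bounded and Lipschitz in $x$. We thus obtain a relabelling with

$$
\|e[b^\psi]\|\le C\eta,\qquad e[b^\psi](\theta,S^{-1}(\theta))=0 .
$$

Since $S^{-1}$ is Lipschitz, (2) and the mean value theorem give

$$
\big|h^\psi(\theta,\theta^*)-(S(\theta^*)-\theta)\big|\le C\eta\,|\theta^*-S^{-1}(\theta)|\le\tfrac12|S(\theta^*)-\theta|
$$

for small $\eta$. Now apply Proposition A.5 to the relabelled system, with $\theta^\circ=S(\theta^*)$. ∎

### A.4. Auxiliary results

#### Proof of Proposition A.2

*Step 1: point masses.* Partition $\mathsf X$ into small cubes of equal volume $\omega$. In each cube choose $n$ distinct interior points, and attach one coordinate unit vector to each. This gives distinct points $x_1,\dots,x_L$ with unit vectors $e_1,\dots,e_L$. For a field $b$, put $\mathcal Ib=\omega\sum_l(b(x_l)\cdot e_l)\,e_l\,\delta_{x_l}$.

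As the mesh tends to zero, $\|\mathcal Ib_{\theta,j}-b_{\theta,j}\|_*\to0$ and $\int G_\theta\cdot d(\mathcal IG_\theta)\to\int|G_\theta|^2dx>0$, uniformly in $\theta$. Fix a fine mesh and add to $\mathcal Ib_{\theta,j}$ a small multiple of $\mathcal IG_\theta$, depending smoothly on $\theta$. We obtain $\mu_{\theta,j}=\sum_la_{lj}(\theta)e_l\delta_{x_l}$, with smooth $a_{lj}$, such that

$$
\|\mu_{\theta,j}-b_{\theta,j}\|_*\le\eta/2,\qquad\sum_la_{lj}(\theta)\alpha_l(\theta)=\int b_{\theta,j}\cdot G_\theta\,dx,\qquad\sum_l\alpha_l(\theta)^2>0, \tag{8}
$$

where $\alpha_l(\theta)=e_l\cdot G_\theta(x_l)$.

*Step 2: a family of relabellings.* Put $s_0=1$ and $s_k(\theta)=\theta_k+C_0$ for $1\le k\le d$. Choose $C_0$ and $\bar s$ so that $1\le s_k\le\bar s$ on $\Theta$, and let $\sigma_k=s_k^{1/(n+1)}$. Let $\Xi$ be a smooth field on $\mathbb R^n$, supported in the open unit ball, with $\Xi(x)=x$ for $|x|\le1/2$. Let $\zeta\ge0$ be smooth with integral one and support in $|x|\le1/(2\bar s)$.

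For small $\rho$, choose disjoint balls $O_{lk}$, $1\le l\le L$, $0\le k\le d$, of radius $\rho$, with centres $x_{lk}=x_l+O(\rho)$. On $O_{lk}$, let $\chi_\theta$ be the flow of $\rho\,\Xi((x-x_{lk})/\rho)$ at time $\log\sigma_k(\theta)$. Elsewhere let $\chi_\theta$ be the identity. The velocities $b^\chi_{\theta,j}$ and their $\theta$-derivatives are $O(\rho)$.

The fields $U_{lk}(x)=\rho^{-n}\zeta((x-x_{lk})/\rho)\,e_l$ have disjoint supports, so they commute. On the support of $U_{lk}$, the map $\chi_\theta$ is the dilation by $\sigma_k(\theta)$ about $x_{lk}$. The pushforward of $U_{lk}$ is therefore

$$
(\chi_\theta)_*U_{lk}=s_k(\theta)\,\zeta_{lk,\theta}\,e_l,\qquad\zeta_{lk,\theta}(x)=(\rho\sigma_k)^{-n}\zeta\Big(\frac{x-x_{lk}}{\rho\sigma_k}\Big),
$$

and $\zeta_{lk,\theta}$ is a probability density on $O_{lk}$.

For smooth functions $\lambda=(\lambda_{lk})$ on $\Theta$, define

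$$
\psi_\theta=\chi_\theta\circ\exp\Big(\sum_{l,k}\lambda_{lk}(\theta)U_{lk}\Big),
$$

where $\exp$ denotes the time-one flow. This relabelling moves no point by more than $2\rho$. Because the $U_{lk}$ commute,

$$
b^\psi_{\theta,j}=b^\chi_{\theta,j}+\sum_{l,k}s_k\,(\partial_j\lambda_{lk})\,\zeta_{lk,\theta}\,e_l. \tag{9}
$$

Set $\lambda^0_{lk}=-a_{lk}$ for $k\ge1$ and $\lambda^0_{l0}=\sum_{k\ge1}a_{lk}s_k$. Then $\sum_{k=0}^ds_k\,\partial_j\lambda^0_{lk}=a_{lj}$. Consequently, if $\lambda\to\lambda^0$ in $C^1(\Theta)$ as $\rho\to0$, then $\|b^\psi_{\theta,j}-\mu_{\theta,j}\|_*\to0$ uniformly.

*Step 3: the exact constraint.* We use Nash's (1956) device of imposing an orthogonality relation that makes a differential equation algebraic; see also Gromov (1986, Section 2.3.8). Put

$$
c^\rho_{lk}(\theta)=s_k\int\zeta(u)\,e_l\cdot G_\theta(x_{lk}+\rho\sigma_ku)\,du .
$$

Then $c^\rho_{lk}\to c^0_{lk}:=s_k\alpha_l$ in $C^2(\Theta)$. By (9),

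$$
\int b^\psi_{\theta,j}\cdot G_\theta\,dx=\int b^\chi_{\theta,j}\cdot G_\theta\,dx+c^\rho\cdot\partial_j\lambda .
$$

For $\lambda=\lambda^0$, the defect $\Delta_j=\int(b_{\theta,j}-b^\psi_{\theta,j})\cdot G_\theta\,dx$ thus tends to zero in $C^1(\Theta)$, by (8).

The vectors $c^0,\partial_1c^0,\dots,\partial_dc^0$ are linearly independent at every $\theta$. Indeed, suppose that $t_0c^0+\sum_jt_j\partial_jc^0=0$. The $(l,0)$ component reads $t_0\alpha_l+\sum_jt_j\partial_j\alpha_l=0$. For $k\ge1$, the $(l,k)$ component then reduces to $t_k\alpha_l=0$. By (8), all $t_k$ with $k\geq1$ vanish, and then so does $t_0$.

For small $\rho$, the linear system

$$
c^\rho\cdot\lambda'=0,\qquad\partial_jc^\rho\cdot\lambda'=-\Delta_j\quad(1\le j\le d)
$$

therefore has a minimum-norm solution $\lambda'(\theta)$, which is smooth and tends to zero in $C^1(\Theta)$. Differentiating the first equation gives $c^\rho\cdot\partial_j\lambda'=\Delta_j$. So $\lambda=\lambda^0+\lambda'$ has both required properties when $\rho$ is small. ∎

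#### Proof of Proposition A.3

We need two lemmas, for a fixed $N$. A property is *generic* if it holds on a dense $G_\delta$ subset of $\mathcal R$.

To prove density, we fix an arbitrary $M\ge1$ and perturb $r$ with an integer frequency $\kappa\to\infty$ and amplitude $\delta=\kappa^{-M-1}$. The perturbations then tend to zero together with their derivatives up to order $M$. We also use that nonzero Fourier coefficients of order at least $\kappa$ are $O(\kappa^{-M'})$ for every $M'$, uniformly over functions with uniformly bounded derivatives of each order. This follows by integration by parts.

Write $\bar\Lambda_\theta(x,y)=\Lambda_\theta((x,\dots,x),y)$.

**Lemma A.6.** *For generic $r$, every continuous $\beta(\theta,y)$ is a uniform limit of functions $\int b(x)\,\partial_{x_1}\bar\Lambda_\theta(x,y)\,dx$ with $b$ smooth.*

*Proof.* Fix a smooth $\beta$ and a tolerance. The set of $r$ for which some $b$ has error strictly below this tolerance is open. By Baire's theorem and separability, it suffices to show that this set is dense.

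First, we may assume that $w_\theta(x,\cdot,y)$ is nonconstant for every $(\theta,x,y)$. To see this, replace $r$ by $r+\delta\cos\kappa z_1$. A constant weight would force $\delta\cos\kappa z_1=q/\int q\,dz-r$. For large $\kappa$ this contradicts the decay of the Fourier coefficients of the right side.

Now vary $r_\theta(x,\cdot,y)$ in the direction $q-r\int q\,dz$, which has integral zero. Let $w^1,\dots,w^N$ be the i.i.d. weights of $N$ offspring of $x$, and let $\Omega=\sum_iw^i$. The derivative of $\bar\Lambda_\theta(x,y)$ in this direction is

$$
\varsigma(\theta,x,y)=N\operatorname{Cov}\big(w^1,\ \log\Omega-w^1/\Omega\big).
$$

For fixed $\Sigma\ge0$, the function $w\mapsto\log(w+\Sigma)-w/(w+\Sigma)$ has derivative $w/(w+\Sigma)^2>0$. Conditioning on $w^2,\dots,w^N$ therefore shows that the smooth function $\varsigma$ is positive.

Put

$$
r^\kappa=r+\delta\,\beta(\theta,y)\cos(\kappa x_1)\,\frac{q-r\int q\,dz}{\varsigma}.
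$$

The corresponding function is $\bar\Lambda^\kappa=\bar\Lambda+\delta\beta\cos\kappa x_1+O(\delta^2)$. Take $b(x)=-2(2\pi)^{-n}\sin(\kappa x_1)/(\kappa\delta)$. Integration by parts gives

$$
\int b\,\partial_{x_1}\bar\Lambda^\kappa\,dx=\frac{2}{(2\pi)^n\delta}\int\cos(\kappa x_1)\,\bar\Lambda^\kappa\,dx=\beta+o(1),
$$

uniformly in $(\theta,y)$. ∎

**Lemma A.7.** *Let either $\varphi^i\equiv1$ or $\varphi^i=\partial\Lambda_\theta(\mathbf z,y')/\partial z^i_1$, and put $\bar\varphi(\theta,z,y')=\sum_i\varphi^i(\theta,(z,\dots,z),y')$. For generic $r$, the uniform closure $\mathcal V$ of the linear space $\{Q_\varphi[b]\}$ contains*

$$
\sum_j\int\beta(\theta,x^j,z,y)\,\bar\varphi(\theta,z,y')\,dz
$$

*for every continuous $\beta$.*

*Proof.* The weights are bounded above and below. So for some $c>0$, the function $J_j(z,s)$ in (3) is holomorphic and bounded on the disc $|s-1|\le1+c$, uniformly in all other variables. Write

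$$
J_j(z,s)=\sum_{p\ge0}J_j^{(p)}(z)(s-1)^p .
$$

Cauchy's estimate gives $|J_j^{(p)}|\le C(1+c)^{-p}$. At $s=0$, only the term $I=(j,\dots,j)$ survives in the sum in (3). Hence

$$
r(x^j,z,y)\,\bar\varphi(z,y')=\partial_sJ_j(z,0)=\sum_{p\ge1}(-1)^{p-1}p\,J^{(p)}_j(z), \tag{10}
$$

and the series converges uniformly.

Fix $p\ge1$ and a smooth $\beta$, and define

$$
\Psi(r)=\sum_j\int\beta(\theta,x^j,z,y)^p\,J_j^{(p)}(z)\,dz .
$$

We claim that $\Psi(r)\in\mathcal V$ for generic $r$. Both $\Psi(r)$ and $Q_\varphi[b]$ depend continuously on $r$ in the $C^1$ norm. Approximation strictly within a given tolerance is thus an open condition, and we only need to prove that it is dense.

Put

$$
r^\kappa=r\,(1+\delta\beta\cos\kappa z_1)/c_\kappa,
$$

where $c_\kappa(\theta,x,y)$ is the normalizing constant. For this proposal,

$$
Q^\kappa_\varphi[b]=\sum_j\int b(z)\,J^\kappa_j\big(z,\,1+\delta\beta(\theta,x^j,z,y)\cos\kappa z_1\big)\,dz .
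$$

Here $J_j^\kappa$ is given by (3), with $r/c_\kappa$ as the proposal of particle $j$ and with $r^\kappa$ everywhere else, including inside $\varphi$.

In $J^\kappa_j$, the variable $z$ enters $r^\kappa$ only as the *first* argument, through $\varphi$. There is no oscillation in that argument. Therefore all derivatives of $J_j^\kappa$ in $(z,s)$, for $s$ near one, are bounded uniformly in $\kappa$. Moreover, its Taylor coefficients at $s=1$ converge uniformly to those of $J_j$.

Take $b^\kappa(z)=2^p\delta^{-p}\cos(p\kappa z_1)$ and expand $J^\kappa_j$ to order $p$ in $\delta$. The remainder contributes $O(\delta)$. The trigonometric polynomial $\cos(p\vartheta)\cos^{p'}\vartheta$ has constant term $0$ for $p'<p$ and $2^{-p}$ for $p'=p$. Each nonconstant term contributes $O(\delta^{-p}\kappa^{-M'})$ for every $M'$. Consequently

$$
Q^\kappa_\varphi[b^\kappa]=\Psi(r)+o(1)=\Psi(r^\kappa)+o(1)
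$$

uniformly, which proves the claim.

Intersect these generic sets over all $p$ and over a countable, uniformly dense set of smooth $\beta$. By continuity, $\Psi(r)\in\mathcal V$ for every continuous $\beta$. Every continuous function is a difference of two $p$-th powers of continuous functions. So

$$
\sum_j\int\beta(\theta,x^j,z,y)\,J^{(p)}_j(z)\,dz\in\mathcal V
$$

for every continuous $\beta$ and every $p\ge1$. Sum the series (10) and replace $\beta$ by $\beta/r$. ∎

We can now prove Proposition A.3. Let $\mathcal R^\star$ be the intersection of the generic sets in Lemmas A.6 and A.7, over all $N$ and both choices of $\varphi$. Let $\mathcal V_k$ be the uniform closure of $\{A_k[b]\}$. We show by induction that $\mathcal V_k$ contains $\sum_j\beta(\theta,x^j,y_{1:k+1})$ for every continuous $\beta$. Taking $\beta$ independent of $x^j$ then gives the proposition.

For $k=1$, use fields pointing in the first coordinate direction and the second choice of $\varphi$, for which $\bar\varphi=\partial_{z_1}\bar\Lambda$. By Lemma A.7, $\mathcal V_1$ contains

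$$
\sum_j\beta_1(\theta,x^j,y_1)\int b(z)\,\partial_{z_1}\bar\Lambda_\theta(z,y_2)\,dz
$$

for all continuous $\beta_1$ and smooth $b$. By Lemma A.6, the last factor can be replaced by any continuous $\beta_2(\theta,y_2)$. The Stone–Weierstrass theorem completes this case.

For the induction step, note that $A_{k+1}[b]$ is obtained by applying the sup-norm contraction $P_{\theta,y_1}$ to $A_k[b](\theta,\cdot,y_{2:k+2})$. Hence $\mathcal V_{k+1}$ contains

$$
P_{\theta,y_1}\Big[\sum_jb(z^j)\,\beta_2(\theta,y_{2:k+2})\Big]=\beta_2(\theta,y_{2:k+2})\,Q_{(1,\dots,1)}[b]
$$

for all continuous $\beta_2$ and smooth scalar $b$. By Lemma A.7 with $\varphi^i\equiv1$, it therefore contains $\beta_2(\theta,y_{2:k+2})\sum_j\beta_1(\theta,x^j,y_1)$ for all continuous $\beta_1$. Stone–Weierstrass again finishes the step. ∎

#### Proof of Proposition A.4

The argument follows Nachbin (1949). Let $\mathcal A$ be the $C^1$ closure of the functions $\theta\mapsto\mathbb E_\theta B(Y_{1:\ell})$. It is a linear space containing the constants.

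Let $M_\theta$ be the transition kernel of the model chain $(X_t,Y_t)$, and let $\tau_\theta$ be its stationary law. For continuous $B_1,B_2$, put $\bar B_\theta=\mathbb E_\theta[B_2(Y_{1:\ell})\mid X_0,Y_0]$. Then

$$
\mathbb E_\theta\big[B_1(Y_{1:\ell})B_2(Y_{\ell+k+1:2\ell+k})\big]-\mathbb E_\theta B_1\,\mathbb E_\theta B_2=\mathbb E_\theta\big[B_1(Y_{1:\ell})\,(M_\theta^k-\tau_\theta)\bar B_\theta(X_\ell,Y_\ell)\big].
$$

By Lemma A.1, the right side tends to zero in $C^1(\Theta)$ as $k\to\infty$. So $\mathcal A$ is an algebra.

By Assumption 4.4, the smooth functions $\theta\mapsto\mathbb E_\theta B$ separate points and tangent vectors. By compactness, finitely many of them form a smooth embedding $\iota$ of $\Theta$ in a Euclidean space. Any smooth function on $\Theta$ equals $F\circ\iota$ for some smooth $F$ on that space. Approximating $F$ by polynomials in $C^1$ on a large ball shows that $F\circ\iota\in\mathcal A$. ∎

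#### Proof of Proposition A.5

We use the Poisson-equation method of Benveniste et al. (1990). Regard $H_\theta$ as a function of $Z_t$, and put $\hat H_\theta=\sum_{k\ge1}(T_\theta^kH_\theta-h(\theta))$. By Lemma A.1, $\hat H_\theta$ is bounded and Lipschitz in $\theta$. It satisfies $T_\theta(H_\theta+\hat H_\theta)=h(\theta)+\hat H_\theta$.

Define

$$
\Delta_t=\theta_t-\theta^\circ,\qquad V_t=|\Delta_t|^2+2\gamma_{t+1}\,\Delta_t\cdot\hat H_{\theta_t}(Z_t).
$$

The projection is nonexpansive, $|\theta_{t+1}-\theta_t|\le C\gamma_{t+1}$, and $|\gamma_{t+2}-\gamma_{t+1}|\le\gamma_{t+1}^2$. Hence

$$
V_{t+1}\le|\Delta_t|^2+2\gamma_{t+1}\,\Delta_t\cdot(H_{\theta_t}+\hat H_{\theta_t})(Z_{t+1})+C\gamma_{t+1}^2 .
$$

Given the past $\mathcal F_t$, the state $Z_{t+1}$ has law $T_{\theta_t}(Z_t,\cdot)$. Therefore

$$
\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-\gamma_{t+1}|\Delta_t|^2+C\gamma_{t+1}^2\le(1-\gamma_{t+1})V_t+C'\gamma_{t+1}^2. \tag{11}
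$$

With $\gamma_t=2/t$, this gives $t(t+1)\,\mathbb EV_{t+1}\le(t-1)t\,\mathbb EV_t+C$. Summing yields $\mathbb EV_t\le C/t$, and so $\mathbb E|\Delta_t|^2\le C/t$. In the correctly specified case, all constants are uniform in $\theta^*$ and $\theta^\circ$, by Lemma A.1.

By the first inequality in (11), $V_t+C\sum_{s>t}\gamma_s^2$ is a bounded supermartingale. Hence $|\Delta_t|^2$ converges almost surely. Its limit is zero because its mean tends to zero. ∎
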